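# Offline Contextual Bandits with Per-Group No-Harm Guarantees: Confidence Can Cost 1/δ

Claude

*Autonomous unpublished manuscript*

## Abstract

We present `Tollgate`, an offline contextual bandit algorithm that protects $k$ overlapping groups. For each group, the probability that its expected reward falls at all below its value under the behavior policy is at most $\delta\le1/20$. We assume bounded rewards, group membership visible to the policy, and a candidate policy with known importance ratios at most $w$. We assume no margin and no minimum group size. With $\tilde O(w\lambda/\alpha^2)$ samples, a suitably tuned `Tollgate` comes within $\alpha$ of the candidate's reward in expectation. Here $\lambda$ is a combinatorial dimension of the groups at scale $1/\delta$.

For small $\alpha$, we prove worst-case lower bounds that match up to logarithmic factors in three cases: every hierarchy of groups, every family whose membership patterns are closed under union, and every family when $\delta$ is constant. For $k$ nested groups, the optimal sample size is $\tilde\Theta(w\min\{k,1/\delta\}/\alpha^2)$. Thus the cost of confidence can be linear in $1/\delta$, and up to logarithms it is never worse.

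## 1 Introduction

A policy learned from logged decisions can raise average reward while leaving some groups worse off. The Seldonian framework [16] addresses this risk by bounding the probability that each user-specified constraint is violated. Metevier et al. [12] brought the framework to offline contextual bandits with `RobinHood`. Their consistency theorem assumes that some policy satisfies every constraint with a margin, and they leave open how much data is needed.

We study that question for the constraint behind their tutoring experiment, which compares a group's reward with its reward under the behavior policy. Two details of their work shape the problem. First, one of their groups is given a tolerance of exactly zero. Second, their guarantee is stated for each constraint separately, so an algorithm may spread its risk across groups by randomizing.

The width of a Hoeffding safety test depends on $\delta$ only through $\log(1/\delta)$, which suggests that high confidence is cheap. We show that in the worst case it is expensive, even for groups as simple as income thresholds.

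Our contributions are: **1)** we introduce the *layered star number* of a family of groups; **2)** we give a polynomial-time Seldonian algorithm that never returns *No Solution Found* (`NSF`) and whose loss is controlled by this number; and **3)** we prove lower bounds for all Seldonian algorithms. For small target losses, they show that the number determines the sample complexity of hierarchical and union-closed families up to logarithms. For other families our bounds match when $\delta$ is constant, but can leave a gap when $\delta$ is small.

## 2 Contextual Bandits and Logged Data

An *environment* consists of a distribution $d_X$ on a context space $\mathcal X$ and, for each context and each of finitely many actions, a reward distribution on $[0,1]$. A policy $\pi$ takes action $a$ in context $x$ with probability $\pi(x,a)$. Its expected reward is $r(\pi)$. The data $D$ consists of i.i.d. triples $(X,A,R)$ generated by a known behavior policy $\pi_b$.

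We are also given a *candidate policy* $\pi_c$ with $\pi_c\le w\pi_b$. It may be unfair, and it may come from any learner trained on separate data. For $B\subseteq\mathcal X$, define
$$Y=\Big(\frac{\pi_c(X,A)}{\pi_b(X,A)}-1\Big)R,\qquad \mu(B)=\mathbf E\big[Y\,\mathbb I(X\in B)\big].$$
Then $-1\le Y\le w$ and $\mathbf E[Y^2]\le w$. The policy $\pi_V$ follows $\pi_c$ on $V$ and $\pi_b$ elsewhere, so $r(\pi_V)-r(\pi_b)=\mu(V)$.

## 3 Problem Statement

Let $\mathcal G$ be a family of $k$ nonempty measurable subsets of $\mathcal X$, called *groups*. The constraint objective of a group $G$ is
$$g_G(\pi)=\mathbf E_{\pi_b}[R\mid X\in G]-\mathbf E_{\pi}[R\mid X\in G],$$
with $g_G=0$ if $d_X(G)=0$. This is the zero-tolerance tutoring constraint of [12], with the logged average replaced by its expectation. We say that $\pi$ *harms* $G$ if $g_G(\pi)>0$. In particular, $\pi_V$ harms $G$ exactly when $\mu(G\cap V)<0$.

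Fix $0<\delta\le1/20$. A possibly randomized algorithm with output $\hat\pi$ is *Seldonian* if, in every environment,
$$\Pr(\hat\pi\text{ harms }G)\le\delta\qquad\text{for each }G\in\mathcal G.\tag{1}$$
It may output any policy, and returning `NSF` means keeping $\pi_b$. Its *loss* is the supremum over environments of $r(\pi_c)-\mathbf E[r(\hat\pi)]$. We ask how small the loss can be.

**Definition 1 (Layered Star Number).** A *$T$-layered star* consists of contexts $x_1,\dots,x_d$, groups $H_1,\dots,H_d$, and an assignment of the indices to layers $1,\dots,T$, such that:

- $x_i\in H_i$ for all $i$;
- if $x_{i'}\in H_i$ and $i'\ne i$, then $i'$ is in an earlier layer than $i$.

Let $\lambda_T$ be the largest possible $d$, and write $\lambda=\lambda_{\lceil1/\delta\rceil}$.

Splitting the layers shows that $\lambda_{T+T'}\le\lambda_T+\lambda_{T'}$. Hence $\lambda_1\le\lambda_T\le\min\{k,T\lambda_1\}$. The number $\lambda_1$ is the star number [8] of $\mathcal G$, centered at the empty set.

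We call $\mathcal G$ a *hierarchy* if any two groups are nested or disjoint. The *pattern* of a context is the set of groups containing it. We call $\mathcal G$ *union-closed* if the union of any two patterns is again the pattern of a context. This is a condition on patterns, not on the groups themselves.

## 4 Tollgate Algorithm

`Tollgate` begins by assigning $\pi_c$ to everyone and then withdraws it from one group at a time. A group is likely to be withdrawn if its remaining members show too little benefit.

**Scores and Tolls.** We split $2n$ samples into $n$ *scored samples* and $n$ *reference contexts*. Let $N(B)$ count the reference contexts in $B$, with multiplicity. Given a tuning input $\bar\lambda\ge1$, set
$$\ell=2\log\frac{kn}{\delta},\qquad T=\Big\lceil\frac{2(1+\log_2n)}{\delta}\Big\rceil,\qquad M=\ell^2\bar\lambda(1+\log n),$$
$$\kappa=\min\Big\{\frac1{8w},\sqrt{\frac{M}{wn}}\Big\},\qquad \eta=\frac{\kappa}{4\ell},\qquad f(y)=y-2\kappa y^2.$$
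The *score* of $B$ is $S(B)=\sum_{i:X_i\in B}f(Y_i)$, summed over scored samples.

In round $j$, each remaining reference context $x$ receives a *toll* $\tau_j(x)$, which is large if $x$ belongs to a nearly exhausted group. We write $\tau_j(B)$ for the total toll in $B$.

**Pseudocode.** To *withdraw* $G$ is to replace $V$ by $V\setminus G$ and make $G$ unavailable. Initially every group is available.

**Algorithm 1** `Tollgate`$(D,\mathcal G,\pi_c,\delta,\bar\lambda)$

1. Set $V=V_0=\mathcal X$. Draw $t$ uniformly from $\{1,\dots,T\}$.
2. For $j=1,\dots,t$:
   - **(a)** Withdraw every available $G$ with $N(G\cap V)=0$. Set $U_j=V$.
   - **(b)** For each reference context $x\in U_j$, set $\tau_j(x)=\max_{G\ni x}1/N(G\cap U_j)$, or $0$ if $x$ is in no group.
   - **(c)** Give the option `stop` weight $1$, and give each available $G$ weight
   $$\exp\big(4\ell\,\tau_j(G\cap V)-\ell-\eta S(G\cap V)\big).$$
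   Draw an option with probability proportional to its weight. If it is a group, withdraw it and repeat (c). Otherwise set $V_j=V$.
3. Return $\pi_{V_t}$.

The algorithm tests group membership only on the sample. It uses a number of arithmetic operations polynomial in $n$, $k$ and $1/\delta$.

## 5 Theoretical Analyses

This section shows that **1)** `Tollgate` is Seldonian, **2)** its loss is governed by $\lambda$, and **3)** for the families defined above, no Seldonian algorithm does substantially better.

Consider a group that survives a round. Either it has lost more than half of its reference contexts, or it has had to pay a toll of at least $1/2$. The first case occurs in at most $1+\log_2n$ rounds, so a random final round avoids it. In the second case, the group's score is evidence of benefit. A stability argument shows that this evidence survives the adaptive search.

**Theorem 1 (Fairness Guarantee).** *For every $\mathcal G$, $n$ and $\bar\lambda\ge1$, `Tollgate` satisfies (1).* **Proof.** See Appendix C.

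**Theorem 2 (Loss Guarantee).** *If $\bar\lambda\ge\lambda_T$, the loss of `Tollgate` on $2n$ samples is at most $24\sqrt{wM/n}$. For $\bar\lambda=\lambda_T$, this is*
$$O\Big(\log(kn/\delta)\,\log(2n)\,\sqrt{w\lambda/n}\Big).$$
**Proof.** See Appendix D.

Our lower bounds use the *two-action problem*: $w\ge2$, the actions are $0$ and $1$, $\pi_b(x,1)=1/w$, and $\pi_c(x,1)=1$. They hold even if $d_X$ is known. The hard environments depend on $n$ and $\delta$. Below, $c>0$ is a universal constant.

**Theorem 3 (Lower Bound for Hierarchies and General Families).** *In the two-action problem, every Seldonian algorithm using $n$ samples has loss at least*
$$c\min\Big\{\frac1{\log(1/\delta)},\ \sqrt{\frac{w\,d^*}{n\log(1/\delta)}}\Big\},$$
*where $d^*=\lambda$ if $\mathcal G$ is a hierarchy, and $d^*=\max\{\lambda_1,\sqrt\lambda\}$ for any $\mathcal G$.* **Proof.** See Appendix E.

In a hierarchy, any policy that changes many contexts of a layered star leaves many groups dependent on a single uncertain context. This argument fails for other families, where a few early contexts may supply benefit to all later groups. For union-closed families, we replace each layer by a random hypergraph. A policy must then either touch most groups in the layer or rely on a few contexts whose effects it cannot determine.

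**Theorem 4 (Lower Bound for Union-Closed Families).** *If $\mathcal G$ is union-closed and $n\ge w\lambda^4$, then every Seldonian algorithm using $n$ samples in the two-action problem has loss at least $c\sqrt{w\lambda/n}\,/\log(2\lambda)$.* **Proof.** See Appendix F.

The optimal loss is nonincreasing in the sample size, so these bounds can be inverted.

**Corollary 1 (Sample Complexity).** *For $w\ge2$, the worst-case number of samples needed to satisfy (1) with loss $\alpha$ is $w\lambda/\alpha^2$, up to powers of $\log(kw/(\alpha\delta))$, in each of the following cases:*

- *$\mathcal G$ is a hierarchy and $\alpha\le c/\log(1/\delta)$;*
- *$\mathcal G$ is union-closed and $\alpha\le c\lambda^{-3/2}/\log(2\lambda)$;*
- *$\mathcal G$ is arbitrary, $\delta$ is treated as a constant, and $\alpha\le c/\log(1/\delta)$. Here $\lambda=\Theta(\lambda_1)$.*

## 6 Examples and Discussion

We apply Corollary 1 to three families, with $\alpha$ in the stated ranges.

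**Income Thresholds.** For $k$ strictly nested groups, $\lambda_T=\min\{k,T\}$. The sample complexity is $\tilde\Theta(w\min\{k,1/\delta\}/\alpha^2)$, although the family has VC dimension at most one. At $\delta=5\%$, the number of thresholds matters only logarithmically. Replacing $\delta$ by $\delta/k$, usually an inexpensive precaution, makes the cost linear in $k$.

**Geographic Hierarchies.** Suppose each group in a hierarchy has a context lying in no smaller group. Then $\lambda_T$ is the size of the largest subfamily with no $T+1$ nested members, a quantity studied by Greene and Kleitman [6]. Indeed, groups in one layer cannot be nested, and any such subfamily can be layered by height. For disjoint chains of lengths $h_1,h_2,\dots$, this gives $\lambda_T=\sum_i\min\{h_i,T\}$. Every concave, nondecreasing, eventually constant sequence of integers with $\lambda_0=0<\lambda_1$ has this form. Intermediate costs such as $\delta^{-1/2}$ therefore occur over arbitrarily long ranges of $\delta$.

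**Several Ordered Attributes.** Let $\mathcal X=\{0,\dots,m\}^s$, with groups $\{x:x_a\ge v\}$ for $1\le a\le s$ and $1\le v\le m$. Taking coordinatewise maxima shows that this family is union-closed. A layer contains at most one group per attribute, and contexts with one nonzero coordinate attain this limit. Thus $\lambda_T=s\min\{m,T\}$.

**Limitations.** We do not claim the $1/\delta$ lower bound for positive tolerances. For families outside Corollary 1, we locate the coefficient of $w/\alpha^2$ only between $\max\{\lambda_1,\sqrt\lambda\}$ and $\lambda$, up to logarithms. Our policies also observe group membership, whereas the tutoring policies in [12] do not.

## 7 Related Work

`RobinHood` [12] handles far more general constraints than ours, but has no sample-size guarantee. Ustun et al. [18] study no-harm conditions for disjoint groups. Shekhar and Howard [15] certify non-harm across segments under a margin condition. Cho et al. [5] use algorithmic stability in place of data splitting for safe policy improvement. Cheng et al. [4] shrink a region until its average effect can be certified. Our region must also have a nonnegative effect within each group.

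The closest finite-sample results for overlapping groups come from multi-group learning. Tosh and Hsu [17] compete with a class $\mathcal H$ on each group, up to an error of order $\sqrt{\log(k|\mathcal H|)/n_G}$, where $n_G$ is the group's sample count. Our withdrawals resemble the updates of their Prepend algorithm, which Zhang et al. [19] improve using differential privacy. Okoroafor [13] gives sample-optimal learners based on an empirical risk minimization oracle. Ardeshir et al. [1] observe, in a realizable setting, that a per-group guarantee can remove the dependence on the family. These results permit a positive error that grows as the group becomes rarer, so they do not imply (1).

For large $T$, $\lambda_T$ becomes the combinatorial eluder dimension [11]. Brakensiek and Guruswami [3] call the two endpoints non-redundancy and chain length, and show that they govern sparsification.

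Several of our tools are borrowed. Tolls are sensitivities in the sense of [10], and we bound them by backward analysis [14]. Lemma 3 adapts the private set cover analysis of Gupta et al. [7], and its use follows the stability approach of Bassily et al. [2]. Appendix F uses Ingster's second-moment method [9].

## A Properties of the Layered Star Number

A *region* is the complement of a union of groups.

**Lemma 1 (Counting).** *There are at most $(km+1)^{\lambda_m}$ sequences of regions $\mathcal X=W_0\supseteq W_1\supseteq\dots\supseteq W_m$.*

*Proof.* For each $j$, choose a minimal set of groups $\mathcal H_j$ whose removal turns $W_{j-1}$ into $W_j$. By minimality, each $H\in\mathcal H_j$ has a context in $W_{j-1}$ that lies in no other member of $\mathcal H_j$. Contexts chosen at later steps lie in $W_j$, and hence outside $H$. These contexts and groups form an $m$-layered star. The sequence is therefore determined by at most $\lambda_m$ pairs $(H,j)$. ∎

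**Lemma 2 (Total Toll).** *In every run, $\sum_{j\le t}\tau_j(U_j\setminus V_j)\le\lambda_T(1+\log n)$.*

*Proof.* Fix the run. For a reference context $x\in U_j\setminus V_j$, write $j(x)=j$, and let $G_x$ attain the maximum that defines $\tau_j(x)$. Order all $n$ reference contexts uniformly at random. Call $x$ *early* if it comes first among those in $G_x\cap U_{j(x)}$. This has probability $\tau_{j(x)}(x)$, so the sum in the lemma is the expected number of early contexts.

Condition on the set $P$ of the first $i$ contexts. Call a removed context $x\in P$ *isolated* if it is the only member of $P$ in $G_x\cap U_{j(x)}$. If $x,x'$ are distinct isolated contexts and $j(x')\ge j(x)$, then $x'\in U_{j(x)}$, so $x'\notin G_x$. The isolated contexts thus form a $T$-layered star.

The $i$th context is uniform in $P$ and is early exactly when it is isolated. It is therefore early with probability at most $\lambda_T/i$. Sum over $i$. ∎

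## B Stability of Withdrawals

We first record that
$$f(y)e^{qf(y)}\le y\qquad\text{for }-1\le y\le w,\quad 0\le q\le\kappa.\tag{2}$$
The left side is nondecreasing in $q$, so take $q=\kappa$. Put $v=\kappa y\in[-\frac18,\frac18]$ and $\sigma=v-2v^2$. Since $|\sigma|\le\frac54|v|$ and $\sigma\le\frac18$, we have $\sigma e^\sigma\le\sigma+\sigma^2e^{1/8}\le\sigma+2v^2=v$, which is (2).

The *transcript* of a run consists of the reference contexts, $t$, and the options drawn. Let $\mathbf E_m$ denote expectation when the algorithm receives $m$ scored samples, with all parameters and the number of reference contexts unchanged.

**Lemma 3 (Stability).** *Fix an environment and $m\ge1$. If $B\subseteq V_t$ is a function of the transcript, then*
$$\mathbf E_m[S(B)]\le m\big(\mathbf E_{m-1}[\mu(B)]+2we^{-\ell}\big).$$

*Proof.* Fix the data, $t$, and an index $i$, and write $s=f(Y_i)$. Let $P$ and $P'$ be the laws of the transcript with and without sample $i$. Consider a transcript $\omega$ with $X_i\in V_t$. No group drawn in $\omega$ contains $X_i$. Let $p_h<1$ be the conditional probability under $P'$ that draw $h$ selects a group containing $X_i$, and put $\Gamma=-\sum_h\log(1-p_h)$.

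Adding sample $i$ multiplies the weights of those groups by $e^{-\eta s}$ and changes no other weight. With $b=1-e^{-\eta s}$,
$$P(\omega)/P'(\omega)=\prod_h(1-bp_h)^{-1}.$$
The number $b$ has the sign of $s$, and $|b|\le2\eta|s|$ because $\eta|s|\le1$. Bernoulli's inequality gives $(1-p)^b\le1-bp$ for $0\le b<1$, and the reverse inequality for $b<0$. For either sign of $s$, it follows that
$$sP(\omega)\le se^{2\eta s\Gamma}P'(\omega).$$

If $\Gamma\le2\ell$, then $2\eta\Gamma\le\kappa$, and (2) gives $se^{2\eta s\Gamma}\le Y_i$. If $\Gamma>2\ell$, then $s\le w$, $2\eta w\le1/2$ and $Y_i\ge-w$ give
$$se^{2\eta s\Gamma}\le we^{\Gamma/2}\le Y_i+2we^{\Gamma-\ell}.$$

The quantity $e^\Gamma P'(\omega)$ is the probability of $\omega$ in the modified procedure that omits sample $i$ and forbids drawing groups containing $X_i$. These quantities sum to at most one. Summing over transcripts with $X_i\in B$ yields
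$$f(Y_i)\,P(X_i\in B)\le Y_i\,P'(X_i\in B)+2we^{-\ell}.$$
Since $P'$ does not depend on sample $i$, the first term on the right has expectation $\mathbf E_{m-1}[\mu(B)]$. Sum over $i$. ∎

## C Proof of Theorem 1: Fairness Guarantee

Fix $G$. Call round $j$ *fast* if $N(G\cap V_j)<N(G\cap U_j)/2$. If all $T$ rounds are run, at most $1+\log_2n$ of them are fast. We may draw $t$ independently of this full run, so round $t$ is fast with probability at most $\delta/2$.

Let $\mathcal E$ be the event that round $t$ is not fast and $\mu(G\cap V_t)<0$. Put $B=G\cap V_t$ on $\mathcal E$, and $B=\emptyset$ otherwise. Every transcript has $\mu(B)\le0$, so Lemma 3 gives
$$\eta\,\mathbf E[S(B)]\le2\eta nwe^{-\ell}\le ne^{-\ell}.$$

Let $W$ be the weight of $G$ when round $t$ stops, with $W=0$ if $G$ is unavailable. At each draw, the probability of selecting $G$ equals its weight times the probability of stopping. Summing over the draws of round $t$ gives $\mathbf E[W]=\Pr(G\text{ is drawn in round }t)\le1$.

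On $\mathcal E$, the group $G$ meets $V_t$. It is therefore available, and $N(G\cap U_t)\ge1$ by step (a). Hence
$$\tau_t(G\cap V_t)\ge\frac{N(G\cap V_t)}{N(G\cap U_t)}\ge\frac12,$$
so $e^{-\eta S(B)}\le e^{-\ell}W$. Using $1\le z+e^{-z}$ with $z=\eta S(B)$,
$$\Pr(\mathcal E)\le\eta\,\mathbf E[S(B)]+e^{-\ell}\mathbf E[W]\le(n+1)e^{-\ell}\le\delta/2.$$
Adding the probability of a fast round proves (1). ∎

## D Proof of Theorem 2: Loss Guarantee

We bound the score removed in a run with $n+1$ scored samples. Lemma 3 then converts this into a bound on the reward of the actual run.

**Step (c).** At a given draw, write $z_G=\eta S(G\cap V)-4\ell\tau_j(G\cap V)$. Group $G$ is selected with probability at most $e^{-z_G-\ell}$. Since $ze^{-z}\le1$, the draw contributes at most $ke^{-\ell}$ in expectation to the sum of the selected values $z_G$. There are at most $k+T$ draws, and $k(k+T)e^{-\ell}\le1$ because $T\le1+2n/\delta$. By Lemma 2, the expected score removed in step (c) is at most
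$$\frac{1+4\ell\bar\lambda(1+\log n)}{\eta}\le\frac{20M}{\kappa}.$$

**Step (a).** The set $K=\bigcup_{j\le t}(V_{j-1}\setminus U_j)$ contains no reference context. It is determined by a nested sequence of at most $2T$ regions. By Lemma 1, it belongs to a fixed collection of at most $(2kT+1)^{2\bar\lambda}\le e^{2\bar\lambda\ell}$ sets. For a fixed set $K'$ of probability $p$, the bound $f(Y)\le w$ gives
$$\mathbf E\big[e^{S(K')/(3w)}\,\mathbb I(N(K')=0)\big]\le(1+0.4p)^{n+1}(1-p)^n\le1.$$
Summing over the collection and applying Jensen's inequality, $\mathbf E[S(K)]\le6w\bar\lambda\ell\le M/\kappa$.

**Conclusion.** We have $\mathbf E_{n+1}[S(\mathcal X)]\ge(n+1)(\mu(\mathcal X)-2\kappa w)$. Lemma 3 with $B=V_t$ now gives
$$\mu(\mathcal X)-\mathbf E_n[\mu(V_t)]\le2\kappa w+2we^{-\ell}+\frac{21M}{\kappa n}\le2\kappa w+\frac{22M}{\kappa n}.$$
If $\kappa=\sqrt{M/(wn)}$, the right side is $24\sqrt{wM/n}$. Otherwise $\sqrt{wM/n}>1/8$, and the claim holds because the loss is at most one. Finally, subadditivity gives $\lambda_T\le\lceil2(1+\log_2n)\rceil\lambda$. ∎

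## E Proof of Theorem 3: Hierarchies and General Families

In this appendix and the next, $T$ and $\ell$ are chosen afresh. Action $0$ always pays $1/2$. Action $1$ pays a Bernoulli reward with mean $1/2+\beta(x)$, where $|\beta(x)|\le1/4$. The distribution $d_X$ has finite support.

For the output policy, write $u(x)=\hat\pi(x,1)-1/w$, so that $|u(x)|\le1-1/w$. The *effect* on a set $B$ is
$$\sum_{x\in B}d_X(x)u(x)\beta(x).$$
A group is harmed exactly when the effect on it is negative, and the effect on $\mathcal X$ is $r(\hat\pi)-r(\pi_b)$. Call $x$ *changed* if $u(x)\ne0$.

**Lemma 4 (Likelihood Ratios).** *Suppose two such environments share $d_X$, and their functions $\beta$ differ by at most $b$ on a set of probability at most $q$ and agree elsewhere. Let $L$ be their likelihood ratio on $n$ samples. If $0<z\le1$, $\ell\ge1$, and*
$$b\le\frac z{32}\min\Big\{\frac1\ell,\sqrt{\frac{w}{\ell nq}}\Big\},$$
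*then $\Pr(|\log L|>z)\le2e^{-\ell}$ under either environment.*

*Proof.* By symmetry, work under the environment in the denominator of $L$. Put $p=2\ell/z$. The ratio for one sample is $1+y$, where $\mathbf E[y]=0$, $|y|\le4b\le1/(4p)$, and $\mathbf E[y^2]\le16b^2q/(3w)$. In this range, Taylor's theorem gives $(1+y)^{\pm p}\le1\pm py+3p^2y^2$. Thus $\mathbf E[L^{\pm p}]\le\exp(16p^2b^2nq/w)\le e^\ell$. By Markov's inequality, each tail has probability at most $e^{\ell-pz}=e^{-\ell}$. ∎

Set $T=\lfloor1/(20\delta)\rfloor$, so that $\lambda\le40\lambda_T$. Consider pairs $x_i\in H_i$ for $i=1,\dots,d$. Call $i$ *exposed* in an index set $I\ni i$ if $H_i$ contains no $x_{i'}$ with $i'\in I\setminus\{i\}$. Call the pairs *fragile* if every $I$ has at least $|I|/T$ exposed indices.

**Finding Fragile Pairs.** A one-layered star is fragile. So is any selection of one index from each nonempty layer of a $T$-layered star, since the earliest index of $I$ is exposed. A layered star of size $\lambda_T$ has either a layer of size at least $\sqrt{\lambda_T}$ or at least $\sqrt{\lambda_T}$ nonempty layers. Every family therefore has fragile pairs with $d\ge\max\{\lambda_1,\sqrt{\lambda_T}\}$.

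In a hierarchy, every $T$-layered star is fragile. Given $i\in I$, choose $i'\in I$ in the earliest possible layer subject to $x_{i'}\in H_i$. If $i'\ne i$, the two groups intersect and $x_i\notin H_{i'}$. So in all cases $H_{i'}\subseteq H_i$, and the choice of $i'$ makes it exposed. Groups in the same layer are not nested and hence are disjoint. Each $i'$ is therefore chosen by at most $T$ indices. Thus hierarchies have fragile pairs with $d=\lambda_T$.

**Bounding the Loss.** Let $d_X$ be uniform on the $d$ contexts of the fragile pairs, and put
$$\ell=\log(40T),\qquad\Delta=\frac1{128}\min\Big\{\frac1\ell,\sqrt{\frac{wd}{\ell n}}\Big\}.$$
Independently for each $i$, let $\beta(x_i)$ equal $\Delta$ with probability $3/4$ and $-\Delta$ otherwise.

Call $i$ *uncertain* if the log-likelihood ratio for this sign has magnitude at most $1/2$. By Lemma 4, each $i$ fails to be uncertain with probability at most $1/(20T)$. For uncertain $i$, both signs have posterior probability at least $1/6$, given the data and the algorithm's randomness.

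Let $I$ index the changed contexts. If $i$ is uncertain and exposed in $I$, then $H_i$ is harmed with posterior probability at least $1/6$. By (1), the expected number of harmed groups $H_i$ is at most $\delta d$. Fragility then gives
$$\frac{\mathbf E|I|}{d}\le T\Big(6\delta+\frac1{20T}\Big)\le\frac7{20}.$$
Averaged over the prior, $\pi_c$ gains $(1-1/w)\Delta/2$ over $\pi_b$, while the output gains at most $(1-1/w)\Delta\,\mathbf E|I|/d$. The loss is therefore at least $3\Delta/40$. Since $\ell\le2\log(1/\delta)$ and $\lambda_T\ge\lambda/40$, the theorem follows. ∎

## F Proof of Theorem 4: Union-Closed Families

If $\delta>1/2000$, then $\lambda\le2000\lambda_1$ and Theorem 3 suffices. Otherwise put $T=\lfloor1/(2000\delta)\rfloor$, and take a $T$-layered star of size $d=\lambda_T$. Then $\lambda/4000\le d\le\lambda$. Let its nonempty layers be $I_1,I_2,\dots$, of sizes $s_1,s_2,\dots$. Define
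$$C=20d^5,\qquad\ell=2\log(8C),\qquad\Delta=\frac1{128\ell}\sqrt{\frac{wd}{2n}},\qquad\gamma=\Delta\sqrt{2d}.$$
Since $n\ge wd^4$, we have $\Delta\le\gamma\le1/(128d\ell)$.

### F.1 The Context Distribution

For each nonempty $E\subseteq I_j$, union-closure supplies a context $x_E$ whose pattern is the union of the patterns of $x_i$, $i\in E$. For $i\in I_j$, it belongs to $H_i$ exactly when $i\in E$. It belongs to no $H_i$ from an earlier layer.

Call layer $j$ *small* if $s_j\le2\ell$. A small layer receives the single context $x_{I_j}$. A *large* layer receives $C$ contexts $x_E$, where the sets $E$ satisfy:

1. they are distinct and nonempty;
2. each $i\in I_j$ lies in at most $2\ell C/s_j$ of them;
3. each subset of $I_j$ of size at most $s_j/2$ contains fewer than $s_j$ of them.

Such sets exist. Draw them independently, including each index with probability $\ell/s_j<1/2$. Property 1 fails with probability at most $C^2e^{-\ell}=1/64$. By Chebyshev's inequality, property 2 fails with probability at most $d^2/C\le1/20$. Property 3 fails with probability at most $2^{s_j}(Ce^{-\ell/2})^{s_j}\le1/4$.

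Give layer $j$ probability $s_j/d$, spread evenly over its contexts. Each $H_i$ then has probability at most $2\ell/d$ within its own layer, and each context in a large layer has probability at most $1/C$. Let $P_0$ be the environment with $\beta\equiv\Delta$.

Call layer $j$ *reached* if its changed contexts meet more than half of the groups $H_i$, $i\in I_j$. An unreached small layer has no changed context. By property 3, an unreached large layer has fewer than $s_j$ changed contexts. We will show that, under $P_0$, usually no layer is reached.

### F.2 Undetectable Perturbations

For $x$ in a large layer, let $L_x(\pm1)$ be the likelihood ratio against $P_0$ obtained by setting $\beta(x)=\Delta\pm\gamma$. For independent uniform signs $\xi_x$, define
$$L_{<j}(\xi)=\prod_xL_x(\xi_x),\qquad\bar L_j=\mathbf E_\xi[L_{<j}(\xi)],$$
where the product runs over contexts in large layers before $j$. Let $\mathcal F$ be the event that $|\log L_x(\pm1)|\le1/(4d)$ for all $x$ in large layers, and $\bar L_j\ge1/2$ for all $j$.

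Lemma 4, with $b=\gamma$, $q=1/C$ and $z=1/(4d)$, shows that the first condition fails with probability at most $4dCe^{-\ell}\le1/320$. For the second, put $v=1/4-\Delta^2\ge3/16$. With $\xi'$ an independent copy of $\xi$,
$$\mathbf E_0[\bar L_j^2]=\mathbf E_{\xi,\xi'}\Big[\Big(1+\frac{\gamma^2}{wv}\sum_xd_X(x)\xi_x\xi'_x\Big)^n\Big]\le\exp\Big(\frac{n^2\gamma^4}{2w^2v^2C}\Big)\le\exp\Big(\frac{10^{-8}}{d}\Big).$$
Here we used $1+y\le e^y$, $\cosh y\le e^{y^2/2}$ and $\sum_xd_X(x)^2\le1/C$. Since $\mathbf E_0[\bar L_j]=1$, Chebyshev's inequality and a union bound over at most $d$ layers give $P_0(\mathcal F)\ge0.99$.

### F.3 The First Reached Layer

Fix $i\in I_j$. Let $\mathcal E_i$ be the event that $j$ is the first reached layer and $H_i$ contains a changed context of layer $j$. Draw an alternative environment as follows:

- on large layers before $j$, set $\beta(x)=\Delta+\gamma\xi_x$;
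- on the contexts of layer $j$ in $H_i$, draw $\beta(x)$ independently and uniformly from $[-\Delta,\Delta]$;
- elsewhere, keep $\beta(x)=\Delta$.

Its likelihood ratio against $P_0$ factors as $L_{<j}(\xi)L'$. The effect on $H_i$ is $Z+Z'$, where $Z$ comes from earlier layers and $Z'$ from layer $j$. Averaging (1) over the alternatives gives
$$\delta\ge\mathbf E\big[L_{<j}(\xi)\,L'\,\mathbb I(Z+Z'<0)\big],\tag{3}$$
where the data and output are generated under $P_0$, independently of the alternative.

Fix data and an output in $\mathcal E_i\cap\mathcal F$. By symmetry and continuity, $Z'<0$ with probability $1/2$. Also, $Z=\sum_xc_x(\Delta+\gamma\xi_x)$, where $c_x=d_X(x)u(x)\mathbb I(x\in H_i)$ is nonzero for fewer than $d$ earlier contexts. Hence
$$\Delta\sum_xc_x\le\gamma\|c\|_2/\sqrt2.$$
The sum $\sum_xc_x\xi_x$ is symmetric and has fourth moment at most $3\|c\|_2^4$. The Paley–Zygmund inequality therefore gives $\Pr_\xi(Z\le0)\ge1/24$.

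Reweighting by $L_{<j}(\xi)/\bar L_j$ keeps the signs independent. On $\mathcal F$, each sign then takes each value with probability at least $\frac12e^{-1/(2d)}$. Since $Z$ depends on fewer than $d$ signs,
$$\mathbf E_\xi\big[L_{<j}(\xi)\,\mathbb I(Z\le0)\big]\ge\bar L_j\,\frac{e^{-1/2}}{24}\ge\frac1{96}.$$

Unconditionally, Lemma 4 with $b=2\Delta$, $q=2\ell/d$ and $z=1/2$ gives $\Pr(L'<1/2)\le2e^{-\ell}$. Neither $L'$ nor $Z'$ depends on $\xi$. Restricting (3) to $\mathcal E_i\cap\mathcal F\cap\{Z\le0,\ Z'<0,\ L'\ge1/2\}$ therefore gives
$$\delta\ge\frac1{192}\Big(\frac12P_0(\mathcal E_i\cap\mathcal F)-2e^{-\ell}\Big).$$
That is, $P_0(\mathcal E_i\cap\mathcal F)\le384\delta+4e^{-\ell}$.

If $j$ is the first reached layer, then $\mathcal E_i$ holds for more than half of the indices $i\in I_j$. Averaging over $i$ and summing over at most $\min\{T,d\}$ layers,
$$P_0(\text{some layer is reached})\le0.01+768\delta T+8de^{-\ell}\le0.4.$$

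When no layer is reached, the changed contexts have total probability at most $d/C\le1/20$. Under $P_0$, the policy $\pi_c$ is optimal in every context, and it gains at least $\Delta/2$ over the output in each unchanged context. The loss is thus at least $0.6\cdot0.95\cdot\Delta/2\ge\Delta/4$. Since $d\ge\lambda/4000$ and $\ell=O(\log(2\lambda))$, the theorem follows. ∎
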